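\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,indentfirst}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\IB}{\mathrm{IB}}

\title{Block Relaying over Cascaded Discrete Channels: The Exact Second-Order Rate and the Threshold for Single-Letter Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent counterexample to a proposed relay capacity formula exploits a relay that processes whole blocks. We determine how much such a relay can achieve when there is no direct link. Let $W$ be a discrete memoryless channel with capacity $C$ and dispersion $V>0$, followed by a relay link of rate $C$. The best $n$-letter compress-forward rate, over all inputs and all relay maps, is $C-\sqrt{V\ln n/n}+o(n^{-1/2})$. A cascade of $L\ge2$ copies of $W$, with $L$ at most polynomial in $n$ and relays acting on blocks of length $n$, has capacity $C-\sqrt{2V\ln(L\sqrt n)/n}+o(n^{-1/2})$. When $W$ has positive entries and linearly independent rows, we also identify when the faulty step in the proposed converse is valid. Every block relay map obeys the single-letter compression bound up to $o(n)$ if the relay's observation has divergence $o(\sqrt n)$ from the output of an i.i.d.\ input, and the scale $\sqrt n$ is sharp. As a corollary of the first result, the proposed formula fails on the same binary example when applied to blocks of any length.
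\end{abstract}

\section{Introduction}

The relay channel \cite{van71} is the smallest network in which one node helps another, and its capacity is unknown in general. The two basic strategies are due to Cover and El Gamal \cite{cov79}. In decode-forward, the relay recovers all or part of the message. In compress-forward, it describes its observation according to a single-letter test channel. Recent upper bounds can be found in \cite{egn22}.

Ponniah \cite{pon26} proposed that the capacity is always the largest of one decode-forward rate and two compress-forward rates. Shiu \cite{shiu26} observed that the converse treats an arbitrary block relay map as a single-letter compression, and gave a counterexample built around two binary symmetric channels (BSCs) in series. By the post-processing strong data-processing inequality \cite{pol25}, at most a quarter of a single-letter description is information about the source input. A relay that decodes long blocks wastes almost nothing.

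This leaves two questions. First, compress-forward can itself be applied to blocks of length $n$, with dependent inputs and an arbitrary relay map. Does some finite $n$ reach the capacity, and if not, what is the best rate? Second, for which codes is the reduction to single-letter compression correct?

The first question is closely tied to a model of Niesen, Fragouli and Tuninetti \cite{nft07}: a cascade of $L$ channels whose relays act on blocks of length $n$. They showed that only the zero-error rate survives when $n$ is fixed and $L\to\infty$, and that $n$ of order $\ln L$ suffices for any rate below capacity. The upper bounds there and in \cite{yang21} use events of exponentially small probability in $n$, so for fixed or polynomial $L$ they certify only an exponentially small loss. Second-order converses for channel coding \cite{hay09,ppv10} do not apply directly, because the relay is not required to decode. On the second question, the single-letter bound is known for i.i.d.\ inputs \cite{wit75} and for relays that do not know the codebook \cite{san08}. Wu and Xie \cite{wu09} treated lossless compression of the output of a random codebook above capacity.

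In this paper, we answer the first question to within $o(n^{-1/2})$ for every discrete channel with positive dispersion, both for a relay link of rate $C$ and for cascades of polynomial length. To this precision, no block map improves on decoding. The achievability is standard, and the contribution is the converse. It shows that a block that the relay cannot decode costs nearly order $n$ nats, whatever the relay does, although the channel typically fell short by at most order $\sqrt n$. For the second question, we show for positive channels with linearly independent rows that the reduction is correct when the relay's observation is within divergence $o(\sqrt n)$ of an i.i.d.\ output, and can fail at divergence $\gamma\sqrt n$ for every $\gamma>0$. We also describe the loss at link rates other than $C$.

The proofs use several known ideas. Conditionally independent copies are a standard device for information inequalities \cite{zha98}. Applying the Efron--Stein inequality to successive truncations is a known route to concentration \cite[Chapter~3]{blm13}, and mixtures over types appear in \cite{hay09}. Bounding extrinsic information by a derivative in the noise level is the idea of the area theorem \cite{mea09,pel05}. The output divergence of good codes was studied at the scale $\sqrt n$ in \cite{pv14}.

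Section~\ref{sec:results} gives the model and the results, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:remarks} discusses what remains open.

\subsection*{Notation}
All alphabets are finite and logarithms are natural, except in Corollary~\ref{cor:example}, which is stated in bits. We write $h$ for binary entropy ($h_2$ in bits), $\Phi$ for the standard normal distribution function, and $d_H$ for Hamming distance. The information densities $i(X;Y)$ and $i(X;Y|U)$ are the log-likelihood ratios whose means are $I(X;Y)$ and $I(X;Y|U)$. The block $Y$ without its $i$th letter is $Y_{-i}$. Throughout,
\[
\Lambda=\ln n,\qquad e_n=\sqrt{n/\Lambda}\,\ln\Lambda=o(\sqrt n).
\]
Implied constants and thresholds on $n$ depend only on the channel and on parameters declared fixed. They never depend on the input distribution or the relay maps.

\section{Block Relaying and Main Results}\label{sec:results}

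Let $W$ be a channel from $\mathcal X$ to $\mathcal Y$. We assume that every output is reachable and that the rows of $W$ are distinct, since merging equal rows changes nothing below. For an input pmf $P$, let $I(P)$ be the mutual information and let
\[
V(P)=\sum_x P(x)\,\Var\Big[\ln\frac{W(Y|x)}{PW(Y)}\,\Big|\,X=x\Big].
\]
Let $C$ be the capacity, $\Pi$ the set of capacity-achieving inputs, and $V=\min_{P\in\Pi}V(P)$ the dispersion. All $P\in\Pi$ have the same output pmf $Q_*$, which is positive. Moreover $D(W(\cdot|x)\|Q_*)\le C$ for all $x$, with equality on the support of every $P\in\Pi$ \cite{gal68}.

A \emph{block chain} is a Markov chain $X\to Y\to U$ in which $X$ has any distribution on $\mathcal X^n$, $Y$ is the output of $W^n$, and $U$ is the output of any kernel applied to $Y$. When the relay is connected to the destination by a link of rate $R$, the $n$-letter compress-forward rate is $F_n(R)/n$, where
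\[
F_n(R)=\sup\{I(X;U):\ X\to Y\to U\text{ is a block chain and } I(Y;U)\le nR\}.
\]
The capacity of this two-hop network is $\min\{R,C\}$. The critical case is $R=C$, which is the case in \cite{shiu26}.

\begin{theorem}\label{thm:matched}
Suppose $V>0$. Every block chain satisfies
\begin{equation}\label{eq:sdpi}
I(X;U)-\frac{I(Y;U|X)}{\ln n}\le nC-\sqrt{Vn\ln n}+O(e_n).
\end{equation}
Moreover, $F_n(C)=nC-\sqrt{Vn\ln n}+O(e_n)$.
\end{theorem}

Since \eqref{eq:sdpi} is linear, it also holds conditionally on a time-sharing variable.

Next consider $L$ copies of $W$ in series. Hop $j$ has input block $X^{(j)}\in\mathcal X^n$ and output block $Y^{(j)}\in\mathcal Y^n$. Each relay produces $X^{(j+1)}$ from $Y^{(j)}$ by an arbitrary kernel. The source and destination may code across many blocks, so the capacity in the model of \cite{nft07} is
\[
C_{n,L}=\frac1n\max I(X^{(1)};Y^{(L)}),
\]
where the maximum is over the input distribution and the relay kernels.

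\begin{theorem}\label{thm:line}
Suppose $V>0$ and fix $\kappa>0$. Uniformly over $2\le L\le n^\kappa$,
\[
nC_{n,L}=nC-\sqrt{2Vn\ln(L\sqrt n)}+O(e_n).
\]
\end{theorem}

For the second question, call $W$ \emph{regular} if $|\mathcal X|\ge2$, all entries of $W$ are positive, and its rows are linearly independent. Every $\mathrm{BSC}(\delta)$ with $0<\delta<1/2$ is regular. For a single use of $W$ with input pmf $P$, define the information bottleneck function
\[
\IB_P(r)=\max\{I(X;U):\ X\to Y\to U,\ I(Y;U)\le r\}.
\]
The maximum is attained, and $\IB_P$ is concave and nondecreasing \cite{wit75}. As $0\le\IB_P(r)\le r$, it is $1$-Lipschitz.

\begin{theorem}\label{thm:single}
Let $W$ be regular, fix an input pmf $P$, and let $Q=PW$.
\begin{enumerate}
\item[(a)] Every sequence of block chains with $D(P_Y\|Q^n)=o(\sqrt n)$ satisfies
\begin{equation}\label{eq:single}
I(X;U)\le n\,\IB_P\big(I(Y;U)/n\big)+o(n).
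\end{equation}
\item[(b)] Suppose $I(P)>0$ and fix $\gamma>0$. For all large $n$ there is a block chain with
\[
D(P_Y\|Q^n)\le\gamma\sqrt n,\qquad I(X;U)=\Omega(n),\qquad I(Y;U|X)=O(1).
\]
These chains violate \eqref{eq:single}.
\end{enumerate}
\end{theorem}

For $\mathrm{BSC}(\delta)$ and uniform $P$, part (a) gives $I(X;U)\le(1-2\delta)^2I(Y;U)+o(n)$. This extends the inequality used in \cite{shiu26} to all inputs whose output is within divergence $o(\sqrt n)$ of uniform.

For the remaining link rates, write $G_n(R)=n\min\{R,C\}-F_n(R)$. Let $\varepsilon_n(R)$ be the least maximal error probability of a code for $W^n$ with $\lceil e^{nR}\rceil$ codewords and a deterministic decoder. A regular channel has a unique capacity-achieving input $P_*$. Under this input, let $H_*$ be the entropy of the random posterior pmf $P_{X|Y}(\cdot|Y)$ for one channel use. For a regular BSC, $H_*=\ln2$.

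\begin{theorem}\label{thm:other}
\begin{enumerate}
\item[(a)] For any $W$ and fixed $0<R'<R<R''<C$, there are $c,K>0$ such that for all large $n$,
\[
c\,\varepsilon_n(R')\le G_n(R)\le Kn\,\varepsilon_n(R'').
\]
In particular, if $R$ exceeds the critical rate of $W$, then $G_n(R)=e^{-nE_{\rm sp}(R)+o(n)}$, where $E_{\rm sp}$ is the sphere-packing exponent.
\item[(b)] If $W$ is regular, then $G_n(R)=\Theta(\sqrt n)$ for each fixed $R\in(C,H_*)$, and $G_n(R)=0$ for $R\ge H_*$.
\end{enumerate}
\end{theorem}

Finally, let $\mathcal R$ be the channel of \cite{shiu26}. The source sends two bits $(A,B)$ and the relay sends one bit $X_r$. The relay sees $Y_r=A\oplus N_1$, and the destination sees $B$ and $Z=X_r\oplus N_2$, where $N_1,N_2$ are independent $\mathrm{Bern}(1/4)$ noises. Partial decode-forward achieves $2-h_2(1/4)$ bits. Let $\mathcal R^{\otimes n}$ denote $n$ parallel uses of $\mathcal R$. With all variables now blocks, set
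\[
I_n^*=\sup\{I(A,B;\hat Y_r,B,Z|X_r):\ I(\hat Y_r;Y_r|X_r)\le I(\hat Y_r,X_r;B,Z)\},
\]
over all $p(a,b,x_r)$ and $p(\hat y_r|y_r,x_r)$. This is the relaxation used in \cite{shiu26} to bound both compress-forward terms of the proposed capacity $C_{\rm prop}$, applied to $\mathcal R^{\otimes n}$.

\begin{corollary}\label{cor:example}
Measured in bits,
\[
\frac{I_n^*}{n}=2-h_2(1/4)-\frac{\sqrt3\,\log_23}{4}\sqrt{\frac{\ln n}{n}}+o(n^{-1/2}).
\]
For every $n\ge1$, the value $C_{\rm prop}(\mathcal R^{\otimes n})/n$ is strictly below the capacity of $\mathcal R$.
\end{corollary}

\section{Bounds and Proofs}\label{sec:proofs}

We repeatedly use the following consequence of Markov's inequality. If $T$ has pmf $p$ and $q$ is any pmf, then
\begin{equation}\label{eq:markov}
\Pr\Big(\ln\frac{p(T)}{q(T)}<-\tau\Big)\le e^{-\tau}\qquad(\tau\ge0).
\end{equation}
Hence the negative part of this log-likelihood ratio has mean at most $1$ and second moment at most $2$. This applies in particular to conditional information densities.

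\subsection{Lower Bounds in Theorems~\ref{thm:matched} and~\ref{thm:line}}\label{sec:lower}

Fix $P$, let $Q=PW$, and put $s(x,y)=\ln(W^n(y|x)/Q^n(y))$. Let $S$ be distributed as $s(X,Y)$ with $X\sim P^n$. Consider a codebook of $M$ words, used with a uniform message, and a number $\tau>0$. A codeword $x$ \emph{passes} if $s(x,Y)>\ln M+\tau$. The \emph{threshold decoder} returns the first index whose codeword passes, or $\bot$ if there is none. Let $p_{\rm hit}$ be the probability that the transmitted codeword passes, and $p_{\rm false}$ the probability that the codeword of some other index passes. The next lemma is standard; for its last bound see also \cite{hay06}.

\begin{lemma}\label{lem:random}
If the codewords are drawn independently from $P^n$, then
\[
\E\,p_{\rm hit}=\Pr(S>\ln M+\tau),\qquad \E\,p_{\rm false}\le e^{-\tau},\qquad
\E\,D(P_Y\|Q^n)\le\E(S-\ln M)^++\ln2 .
\]
\end{lemma}

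\begin{proof}
The first claim is immediate. A codeword $\bar X$ that was not transmitted satisfies $\E[e^{s(\bar X,Y)}|Y]=1$, so the second follows from Markov's inequality and a union bound. The mean divergence equals $\E\ln\big(M^{-1}\sum_m e^{s(X(m),Y)}\big)$. By Jensen's inequality over the codewords not transmitted, this is at most $\E\ln(1+e^S/M)$.
\end{proof}

Choose $P\in\Pi$ with $V(P)=V$. Then $S$ is a sum of $n$ bounded i.i.d.\ variables of mean $C$ and variance $V$. Set
\[
\tau=\ln(L\sqrt n\,\Lambda),\qquad a=\sqrt{2Vn\tau},\qquad M=\lfloor e^{nC-a-\tau}\rfloor .
\]
Chernoff's bound with parameter $a/(nV)$ gives $\Pr(S\le nC-a)\le e^{-\tau+O(a^3/n^2)}=e^{-\tau+o(1)}$. By Lemma~\ref{lem:random}, some codebook has average error probability at most $3e^{-\tau}$.

Use this codebook on every hop, with each relay decoding and re-encoding. Until the first error, each hop carries the original uniform message. The end-to-end error probability is therefore at most $3Le^{-\tau}=3/(\sqrt n\Lambda)$, and Fano's inequality gives
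\[
nC_{n,L}\ge\ln M-O(\sqrt n/\Lambda)=nC-\sqrt{2Vn\ln(L\sqrt n)}-O(e_n).
\]
Since $I(Y^{(1)};Y^{(2)})\le nC$, the choice $U=Y^{(2)}$ is feasible for $F_n(C)$. Thus
\begin{equation}\label{eq:compare}
F_n(C)\ge nC_{n,2},
\end{equation}
which gives the lower bound in Theorem~\ref{thm:matched} as well.

\subsection{A Strong Data-Processing Inequality for Blocks}

For a block chain, define
\begin{equation}\label{eq:psi}
\psi=\psi(X,Y,U)=i(X;Y|U)+i(Y;U|X)=i(X;Y)+i(Y;U)-2\,i(X;U).
\end{equation}
Its mean is the information about $X$ that the relay discards, plus the noise that it forwards. Let $X'$ be drawn from $P_{X|Y}(\cdot|Y)$, independently of $(X,U)$ given $Y$. Then $\psi'=\psi(X',Y,U)$ has the same distribution as $\psi$. Because the rows of $W$ are distinct, there is $\beta>0$ such that
\[
\sum_{y\in\mathcal Y}\sqrt{W(y|x)W(y|x')}\le e^{-\beta}\qquad\text{for all letters }x\ne x'.
\]

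\begin{lemma}\label{lem:copy}
Every block chain satisfies $\ \E\exp\big(\beta\,d_H(X,X')-\tfrac12(\psi+\psi')\big)\le1$.
\end{lemma}

\begin{proof}
By the Markov property and Bayes' rule, on the support of the chain,
\[
e^{\psi(x,y,u)}=\frac{p(x|y)}{p(x|u)}\cdot\frac{p(u|y)}{p(u|x)}
=\Big(\frac{p(x|y)}{p(x|u)}\Big)^2\frac{p(y|u)}{W^n(y|x)} .
\]
The joint pmf of $(U,Y,X,X')$ is $p(u)p(y|u)p(x|y)p(x'|y)$. The expectation is therefore at most
\[
\sum_{u,x,x'}p(u)p(x|u)p(x'|u)\,e^{\beta d_H(x,x')}\sum_y\sqrt{W^n(y|x)W^n(y|x')} .
\]
The inner sum factors over coordinates and is at most $e^{-\beta d_H(x,x')}$.
\end{proof}

So $\psi$ or $\psi'$ is large whenever $X'$ is far from $X$, up to an event of small probability. To show that $X'$ is often far from $X$, we need a tail estimate. For $x\in\mathcal X^n$ of type $P$, let
\[
S_x=\sum_{i=1}^n\ln\frac{W(Y_i|x_i)}{PW(Y_i)},\qquad Y\sim W^n(\cdot|x).
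\]

\begin{lemma}\label{lem:tail}
Suppose $V>0$ and fix $\kappa>0$. There is $c>0$ such that for all large $n$, all $x\in\mathcal X^n$, and all $0\le a\le\kappa\sqrt{n\Lambda}$,
\[
\Pr(S_x\le nC-a)\ge c\,\Lambda^{-1/2}e^{-a^2/(2Vn)}.
\]
\end{lemma}

\begin{proof}
Put $v=C-I(P)$. The sum $S_x$ has mean $nC-nv$ and variance $nV(P)$. The function $V(P)$ is bounded by a constant $\bar V$, because $t\ln^2t$ is bounded on $[0,1]$. If $nv\ge a+\sqrt{2n\bar V}$, Chebyshev's inequality gives probability at least $1/2$. We may therefore assume $v=O(\sqrt{\Lambda/n})$.

We have
\[
v=\sum_{\xi\in\mathcal X}P(\xi)\big[C-D(W(\cdot|\xi)\|Q_*)\big]+D(PW\|Q_*),
\]
and both terms are nonnegative. The set $\Pi$ is the polytope on which the first term vanishes and $PW=Q_*$. By Pinsker's inequality, $P$ violates these linear equations by $O(\sqrt v)$. Hoffman's bound \cite{hof52} states that the distance to a fixed nonempty polytope is at most a constant times the violation of its constraints. So $P$ is within $O(\sqrt v)$ of $\Pi$. Near $\Pi$ the pmf $PW$ is bounded below, so the summands of $S_x$ are uniformly bounded and $V(\cdot)$ is Lipschitz. Hence $V(P)\ge V-O(\sqrt v)$.

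Let $z=(a-nv)^+/\sqrt{nV(P)}$. Then $z^2\le a^2/(Vn)+O(\Lambda\sqrt v)=a^2/(Vn)+o(1)$. We use Cram\'er's theorem in Feller's form \cite{fel43}: a sum of $n$ independent, uniformly bounded variables with total variance $\Omega(n)$ lies at least $z$ standard deviations below its mean with probability $(1+o(1))\Phi(-z)$, uniformly for $0\le z\le n^{1/7}$. The lemma follows from $\Phi(-z)=\Omega\big(e^{-z^2/2}/(1+z)\big)$.
\end{proof}

The following lemma is the main step of the converse.

\begin{lemma}\label{lem:main}
Suppose $V>0$ and fix $\kappa>0$. For all large $n$, if a block chain has $I(X;Y)\ge nC-\Delta$ with $0\le\Delta\le\kappa\sqrt{n\Lambda}$, then
\[
\Pr\big(\psi\ge n/\Lambda^9\big)\ge\Lambda^{-13}e^{-\Delta^2/(2Vn)}.
\]
\end{lemma}

\begin{proof}
Write $f=f(X,Y)=i(X;Y)$, and set
\[
p=e^{-\Delta^2/(2Vn)},\qquad \tau=\Big(3+\frac{\kappa^2}{2V}\Big)\Lambda,\qquad
w=\sqrt{n/\Lambda},\qquad t_0=nC-\Delta-w,\qquad\alpha=\Lambda^{-3}.
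\]
Note that $e^{-\tau}\le p/n^3$.

\emph{Step 1: for many inputs, $f$ is often above $t_0$.} Decompose
\begin{equation}\label{eq:decomp}
f=\sum_{i=1}^n\ln\frac{W(Y_i|X_i)}{Q_*(Y_i)}-\ln\frac{P_Y(Y)}{Q_*^n(Y)} .
\end{equation}
Given $X$, the sum has independent bounded terms of mean at most $C$. Together with \eqref{eq:markov}, this gives $\E[((f-t_0)^+)^2]=O(n\Lambda)$. Also $\E(f-t_0)^+\ge I(X;Y)-t_0\ge w$. By Cauchy--Schwarz, $\Pr(f\ge t_0)=\Omega(\Lambda^{-2})\ge2\alpha$. Therefore the set
\[
\mathcal G=\{x:\ P_X(x)>0,\ \Pr(f\ge t_0|X=x)\ge\alpha\}
\]
has probability at least $\alpha$.

\emph{Step 2: for these inputs, $f$ is sometimes below $t_0-w$.} Let $\bar Q$ be the average of $(PW)^n$ over the at most $(n+1)^{|\mathcal X|}$ types $P$. By \eqref{eq:markov}, outside an event of probability $e^{-\tau}$ we have $P_Y(Y)\ge e^{-\tau}\bar Q(Y)$, and then
\[
f\le S_X+\tau+|\mathcal X|\ln(n+1)\le S_X+w .
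\]
Apply Lemma~\ref{lem:tail} with $a=\Delta+3w$. Since $\Delta w=O(n)$, we have $e^{-a^2/(2Vn)}=\Omega(p)$. Hence
\begin{equation}\label{eq:low}
\Pr(X\in\mathcal G,\ f\le t_0-w)\ge\Omega(\alpha p/\sqrt\Lambda)-e^{-\tau}\ge 2p/\Lambda^4 .
\end{equation}

\emph{Step 3: this variation forces uncertainty about individual letters.} Let $\pi_i=P_{X_i|Y}(X_i|Y)$ and $\Gamma=\sum_i\ln^2\pi_i$. Since the channel is memoryless, $p(x|y)=p(x_i|y)\,p(x_{-i}|x_i,y_{-i})$. So if $y,y'$ are possible outputs for $x$ that differ only in coordinate $i$, then
\begin{equation}\label{eq:diff}
f(x,y')-f(x,y)=\ln p(x_i|y')-\ln p(x_i|y)\le-\ln p(x_i|y).
\end{equation}
Put $k=\lceil2\tau\rceil$, $\delta=w/k$, and $g=\alpha\delta^2/2=\Theta(n/\Lambda^6)$. Fix $x\in\mathcal G$ and condition on $X=x$, so that the letters of $Y$ are independent. Let $q_j=\Pr(f\le t_0-j\delta)$, and let $\varphi$ be $f$ clipped to the interval $[t_0-(j+1)\delta,\ t_0-j\delta]$. It equals the upper endpoint with probability at least $\alpha$ and the lower endpoint with probability $q_{j+1}$. Thus
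\[
\Var\,\varphi\ge\alpha\delta^2q_{j+1}=2g\,q_{j+1}.
\]
The Efron--Stein inequality \cite[Theorem~3.1]{blm13} states that $\Var\,\varphi\le\sum_i\E[((\varphi_i-\varphi)^+)^2]$, where $\varphi_i$ is the value after $Y_i$ is resampled. An increase is possible only if $f<t_0-j\delta$, and by \eqref{eq:diff} it is at most $-\ln\pi_i$. Writing $r(x)=\E[(\Gamma-g)^+|X=x]$, we obtain
\[
2g\,q_{j+1}\le\E\big[\Gamma\,\mathbf 1\{f<t_0-j\delta\}\big]\le g\,q_j+r(x).
\]
Iterating gives $q_k\le2^{-k}+r(x)/g\le e^{-\tau}+r(x)/g$. Now average over $x\in\mathcal G$ and compare with \eqref{eq:low}. This yields
\begin{equation}\label{eq:gamma}
\E(\Gamma-g)^+\ge gp/\Lambda^4 .
\end{equation}

\emph{Step 4: $X'$ is far from $X$.} For $t\in[e^{-\tau},1]$, convexity gives $-\ln t\le2\tau(1-t)$, so $\ln^2t\le2\tau^2(1-t)$. Also $\sum_i(1-\pi_i)=\E[d_H(X,X')|X,Y]$. Therefore
\[
\Gamma\le2\tau^2\,\E[d_H(X,X')|X,Y]+\Gamma',\qquad
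\Gamma'=\sum_i\mathbf 1\{\pi_i<e^{-\tau}\}\ln^2\pi_i .
\]
As $t\ln^2t$ is increasing on $(0,e^{-2}]$, we have $\E\Gamma'\le n|\mathcal X|\tau^2e^{-\tau}\le p/n$. Put $d=g/(2\tau^2)=\Theta(n/\Lambda^8)$. By Jensen's inequality and $d_H\le n$,
\[
\E(\Gamma-g)^+\le2\tau^2\,\E(d_H(X,X')-d)^++p/n\le2\tau^2n\Pr(d_H(X,X')>d)+p/n .
\]
With \eqref{eq:gamma}, this gives $\Pr(d_H(X,X')>d)=\Omega(p/\Lambda^{12})$.

By Lemma~\ref{lem:copy} and Markov's inequality, $\max\{\psi,\psi'\}\ge\beta\,d_H(X,X')-\tau$ outside an event of probability $e^{-\tau}$. Since $\psi$ and $\psi'$ have the same distribution,
\[
\Pr(\psi\ge\beta d-\tau)\ge\tfrac12\big[\Pr(d_H(X,X')>d)-e^{-\tau}\big]=\Omega(p/\Lambda^{12}).
\]
For large $n$ we have $\beta d-\tau\ge n/\Lambda^9$, and the lemma follows.
\end{proof}

\subsection{Upper Bounds in Theorems~\ref{thm:matched} and~\ref{thm:line}}

\begin{proof}[Proof of Theorem~\ref{thm:matched}]
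Let
\[
\Delta_n=\sqrt{2Vn(\Lambda/2-24\ln\Lambda)}=\sqrt{Vn\Lambda}-O(e_n).
\]
We show that the left side of \eqref{eq:sdpi} is at most $nC-\Delta_n$. This is clear if $I(X;Y)\le nC-\Delta_n$. Otherwise, Lemma~\ref{lem:main} gives $\Pr(\psi\ge n/\Lambda^9)\ge\Lambda^{11}/\sqrt n$. By \eqref{eq:markov}, the negative part of $\psi$ has mean at most $2$, so $\E\psi\ge\sqrt n\Lambda^2-2$. Since $I(X;U)=I(X;Y)-I(X;Y|U)$,
\[
I(X;U)-\frac{I(Y;U|X)}\Lambda\le nC-\frac{\E\psi}\Lambda\le nC-\Delta_n .
\]
This proves \eqref{eq:sdpi}. If $I(Y;U)\le nC$, then $I(Y;U|X)=I(Y;U)-I(X;U)\le nC-I(X;U)$. Hence
\[
nC-I(X;U)\ge\frac{\Delta_n}{1+1/\Lambda}=\sqrt{Vn\Lambda}-O(e_n),
\]
which matches Section~\ref{sec:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
The case $L=2$ follows from \eqref{eq:compare} and Theorem~\ref{thm:matched}. For $L\ge3$, put
\[
m=\Big\lfloor\frac{L-1}2\Big\rfloor\ge\frac L4,\qquad
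\Delta=\sqrt{2Vn\big(\ln(L\sqrt n)-24\ln\Lambda\big)},\qquad
\rho=\frac{\Lambda^{11}}{2L\sqrt n},\qquad t=\frac n{\Lambda^9}.
\]
For an event $\mathcal E$, let $J(\mathcal E)$ be the mutual information between $X^{(1)}$ and $Y^{(L)}$ under the law conditioned on $\mathcal E$. If $\mathcal E$ is determined by the first $L-1$ hops and independent coins, then $J(\mathcal E)\le nC$, because the last hop is unaffected.

Let $G=nC-I(X^{(1)};Y^{(L)})$. It suffices to rule out $G\le(1-1/\Lambda)\Delta$, so assume this. We construct disjoint events $\mathcal B_1,\dots,\mathcal B_m$. Write $\mathcal S_j$ for the event that none of $\mathcal B_1,\dots,\mathcal B_j$ occurs. Each $\mathcal B_j$ will be determined by the first $2j$ hops and independent coins, and will satisfy
\begin{equation}\label{eq:events}
\Pr(\mathcal B_j|\mathcal S_{j-1})=\rho,\qquad J(\mathcal B_j)\le nC-t/4 .
\end{equation}

Suppose the first $j-1$ events have been constructed. Then $\Pr(\mathcal S_{j-1})\ge1-\Lambda^{11}/\sqrt n$, and
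\[
nC-G\le\ln2+\Pr(\mathcal S_{j-1})J(\mathcal S_{j-1})+\big(1-\Pr(\mathcal S_{j-1})\big)nC .
\]
Hence $J(\mathcal S_{j-1})\ge nC-(G+\ln2)/\Pr(\mathcal S_{j-1})\ge nC-\Delta$.

Now work under the law conditioned on $\mathcal S_{j-1}$, and compute information densities under that law. The triple $(X,Y,U)=(X^{(2j-1)},Y^{(2j-1)},Y^{(2j)})$ is a block chain, and data processing gives $I(X;Y)\ge nC-\Delta$. By Lemma~\ref{lem:main}, $\Pr(\psi\ge t)\ge2\rho$.

Both $i(X;Y)$ and $i(Y;U)$ are at most $nC+n^{2/3}$ outside an event of probability $e^{-\Omega(n^{1/3})}\le\rho$. For $i(X;Y)$, this follows from \eqref{eq:decomp}, Hoeffding's inequality and \eqref{eq:markov}. For $i(Y;U)$, write
\[
i(Y;U)=i(X^{(2j)};U)-i(X^{(2j)};U|Y),
\]
and apply the same argument to the first term and \eqref{eq:markov} to the second. By \eqref{eq:psi}, the event $\mathcal B=\{i(X;U)\le nC-t/3\}$ therefore has probability at least $\rho$.

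Let $\tilde P$ be the law of $(X,U)$ given $\mathcal B$. The mutual information under $\tilde P$ is at most
\[
D(\tilde P\|P_X\times P_U)\le nC-t/3+\ln(1/\rho)\le nC-t/4 .
\]
Since $\mathcal B$ depends only on $(X,U)$, conditioning on it preserves the Markov chain $X^{(1)}\to X\to U\to Y^{(L)}$. Thinning $\mathcal S_{j-1}\cap\mathcal B$ with an independent coin thus gives an event $\mathcal B_j$ that satisfies \eqref{eq:events}.

Finally, condition on which of $\mathcal B_1,\dots,\mathcal B_m,\mathcal S_m$ occurs. This variable has entropy at most $\ln L$, and $m\rho=o(1)$. Hence
\[
G\ge\frac t4\big(1-(1-\rho)^m\big)-\ln L\ge\frac{tm\rho}8-\ln L\ge\frac{\sqrt n\Lambda^2}{64}-\ln L .
\]
For large $n$ this exceeds $\Delta$, a contradiction.
\end{proof}

\subsection{Single-Letter Compression}

We use continuity of conditional entropy \cite{win16}. If two laws of a pair $(T,T')$ are within total variation $\epsilon\to0$, then their values of $H(T|T')$ differ by at most $2\epsilon\ln|\mathcal T|+o(1)$, regardless of the alphabet of $T'$.

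\begin{proof}[Proof of Theorem~\ref{thm:single}(a)]
We first add a little noise so that each input letter becomes nearly independent of the other output letters. Let $D_n=D(P_Y\|Q^n)$, $\gamma_n=(D_n+1)/\sqrt n\to0$, and $\theta=\sqrt{\gamma_n/n}$. Then $D_n/\theta=o(n)$ and $n\theta^2=o(1)$.

Put $W_t(y|x)=e^{-t}W(y|x)+(1-e^{-t})Q(y)$. Let $p_t$ be the output law of $W_t^n$ with input $X$, and let $p_{t,i}(y)=p_t(y_{-i})Q(y_i)$. Then $\frac{d}{dt}p_t=\sum_i(p_{t,i}-p_t)$. The function $\ln(p_{t,i}/Q^n)$ depends only on $y_{-i}$, so it has the same mean under $p_t$ and $p_{t,i}$. Therefore
\[
\frac d{dt}D(p_t\|Q^n)=-\sum_i\big[D(p_t\|p_{t,i})+D(p_{t,i}\|p_t)\big].
\]
Integrating over $[0,\theta]$, we find $t\le\theta$ with
\begin{equation}\label{eq:extrinsic}
\sum_iD(p_t\|p_{t,i})\le D_n/\theta=o(n).
\end{equation}

Replace $W$ by $W_t$, keeping the input law and the relay kernel. As $W$ is positive, $D(W_t^n(\cdot|x)\|W^n(\cdot|x))=O(n\theta^2)=o(1)$ uniformly in $x$. So the law of $(X,Y,U)$ changes by $o(1)$ in total variation, and $I(X;U)$ and $I(Y;U)$ change by $o(n)$. Since $\IB_P$ is Lipschitz, it suffices to prove \eqref{eq:single} for the new law.

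Let $\nu_i=P_{X_i|Y_{-i}}(\cdot|Y_{-i})$. The law of $Y_i$ given $Y_{-i}$ is $\nu_iW_t=Q+e^{-t}(\nu_i-P)W$. Let $T$ be an independent uniform index in $\{1,\dots,n\}$. By \eqref{eq:extrinsic}, Pinsker's inequality and the linear independence of the rows of $W$,
\[
\E\|\nu_T-P\|_1=o(1).
\]
Put $\tilde U=(T,U,Y_1,\dots,Y_{T-1})$. The triple $(X_T,Y_T,\tilde U)$ can be generated in three stages. First draw $(T,Y_{-T})$. Then draw $X_T$ from $\nu_T$ and pass it through $W_t$. Finally draw $U$ from the relay kernel. Replacing $(\nu_T,W_t)$ by $(P,W)$ in the second stage changes the law by $o(1)$. It produces a Markov chain $\hat X\to\hat Y\to\hat U$ with input pmf $P$ and channel $W$. By the chain rule and continuity,
\begin{align*}
H(Y|U)/n&=H(Y_T|\tilde U)=H(\hat Y|\hat U)+o(1),\\
H(Y|U,X)/n&\le H(Y_T|\tilde U,X_T)=H(\hat Y|\hat U,\hat X)+o(1),\\
H(Y|X)/n&=H(Y_T|X_T)=H(\hat Y|\hat X)+o(1).
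\end{align*}
Also, $H(Y)/n$ lies between $H(Y_T|T,Y_{-T})$ and $H(Y_T)$, which both equal $H(Q)+o(1)$. Thus
\[
I(Y;U)/n=I(\hat Y;\hat U)+o(1),\qquad I(Y;U|X)/n\ge I(\hat Y;\hat U|\hat X)-o(1).
\]
Subtracting gives $I(X;U)/n\le I(\hat X;\hat U)+o(1)\le\IB_P(I(Y;U)/n)+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}(b)]
Let $\sigma^2$ be the variance of the single-letter information density $i$. As $W$ is positive, $\E e^{-i}=1$. So $\sigma=0$ would force $I(P)=0$, and hence $\sigma>0$.

Apply Lemma~\ref{lem:random} with $z=4\sigma/\gamma$, $M=\lceil e^{nI(P)+z\sigma\sqrt n}\rceil$, and $\tau=2\Lambda$. By the central limit theorem and uniform integrability, $\E\,p_{\rm hit}\to\Phi(-z)$ and
\[
\limsup_n\frac{\E\,D(P_Y\|Q^n)}{\sqrt n}\le\sigma\int_z^\infty\Phi(-u)\,du\le\frac\sigma z\,\Phi(-z)=\frac\gamma4\,\Phi(-z).
\]
So for large $n$ some codebook satisfies
\[
p_{\rm hit}-\frac{D(P_Y\|Q^n)}{\gamma\sqrt n}-n\,p_{\rm false}\ge\frac{\Phi(-z)}2 .
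\]
It has $p_{\rm hit}\ge\Phi(-z)/2$, $D(P_Y\|Q^n)\le\gamma\sqrt n$, and $p_{\rm false}\le1/n$.

Let $U$ be the output of the threshold decoder. Fano's inequality gives $I(X;U)\ge(p_{\rm hit}-p_{\rm false})\ln M-\ln2=\Omega(n)$. The output is the message, $\bot$, or a wrong index, so
\[
I(Y;U|X)=H(U|X)\le\ln3+p_{\rm false}\ln M=O(1).
\]
Thus $I(X;U)/I(Y;U)\to1$. On the other hand, positivity of $W$ gives $p(x|y)\ge cP(x)$ for one channel use, with some $c>0$. The reverse channel is then a degraded version of an erasure channel, so $\IB_P(r)\le(1-c)r$. Hence \eqref{eq:single} fails.
\end{proof}

\subsection{Other Link Rates}

\begin{proof}[Proof of Theorem~\ref{thm:other}(a)]
For the upper bound, take a code attaining $\varepsilon=\varepsilon_n(R'')$, and let $U_0$ be the decoded message. Since $\varepsilon\to0$, we have $I(Y;U_0)\ge nR$ for large $n$. Also $I(Y;U_0|X)\le h(\varepsilon)+O(n\varepsilon)=O(n\varepsilon)$, because $\varepsilon$ is either zero or at least $e^{-O(n)}$. Erase $U_0$ independently, with the probability that makes $I(Y;U)=nR$. Then $I(X;U)\ge nR-O(n\varepsilon)$.

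For the lower bound, fix $r\in(0,1)$ with $3r\ln|\mathcal X|<R-R'$. We show that $\varepsilon_n(R')\le G_n(R)/r^3$. We may assume $G_n(R)<1$. For $\delta\in(G_n(R),1)$, choose a feasible chain with $I(X;U)\ge nR-\delta$, so that $I(Y;U|X)\le\delta$. Consider the unit vectors
\[
\mu_x=\big(\sqrt{p(u|x)}\big)_u,\qquad \lambda_y=\big(\sqrt{p(u|y)}\big)_u .
\]
Squared Hellinger distance is at most divergence, so $\E\|\lambda_Y-\mu_X\|_2^2\le\delta$. Call $x$ good if $\E[\|\lambda_Y-\mu_x\|_2^2\,|X=x]\le\delta/r$. Then $X$ is good with probability at least $1-r$.

Take as a codebook a maximal set of good words whose vectors $\mu_x$ are pairwise more than $2r$ apart, and let $M$ be its size. Decoding to the vector nearest to $\lambda_Y$ has maximal error probability at most $\delta/r^3$.

To bound $M$, map each good $x$ to a codeword $\bar x$ with $\|\mu_x-\mu_{\bar x}\|_2\le2r$, and map the other words to any codeword. Given $X=x$, draw $\bar U$ from $p(u|\bar x)$. Total variation is at most Hellinger distance, so $U$ and $\bar U$ can be coupled with $\Pr(U\ne\bar U)\le3r$. Conditioning on the indicator of this event gives
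\[
nR-1\le I(X;U)\le I(X;\bar U)+I(X;U|\bar U)\le\ln M+\ln2+3rn\ln|\mathcal X| .
\]
Thus $M\ge e^{nR'}$ for large $n$, and $\varepsilon_n(R')\le\delta/r^3$. Let $\delta\downarrow G_n(R)$.

The last assertion follows because, between the critical rate and $C$, the function $E_{\rm sp}$ is continuous and $\varepsilon_n(R)=e^{-nE_{\rm sp}(R)+o(n)}$ \cite[Chapter~5]{gal68}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}(b)]
If $R\ge H_*$, take $X\sim P_*^n$ and let $U$ list the $n$ single-letter posteriors. Then $I(Y;U)=nH_*$ and $I(X;U)=nC$.

Now let $C<R<H_*$, and suppose $G_n(R)=o(\sqrt n)$ along a subsequence. Taking means in \eqref{eq:decomp} gives $D(P_Y\|Q_*^n)\le nC-I(X;Y)$. So Theorem~\ref{thm:single}(a) applies to nearly optimal chains and yields $\IB_{P_*}(R)\ge C$. A single-letter optimizer then has $I(X;Y|U)=0$, so $p(x|y)=p(x|u)$ whenever $p(y,u)>0$. The posterior is thus a function of $U$, which gives $R\ge I(Y;U)\ge H_*$. This contradiction shows that $G_n(R)=\Omega(\sqrt n)$.

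For the matching bound, apply Lemma~\ref{lem:random} with $P_*$, $M=\lceil e^{nC-z\sqrt n}\rceil$, and $\tau=2\Lambda$, where $z$ is a large constant. By the inequalities of Chebyshev and Markov, some codebook satisfies
\[
1-p_{\rm hit}\le4V/z^2+o(1),\qquad p_{\rm false}\le4/n^2,\qquad D(P_Y\|Q_*^n)=O(\sqrt n).
\]
Let $U$ be the decoded index if the threshold decoder returns one, and let $U=Y$ otherwise. Then $H(U)\le\ln2+\ln M+(1-p_{\rm hit})\,n\ln|\mathcal Y|\le nR$ when $z$ and $n$ are large. Conditioning on whether an index was returned gives $I(X;Y|U)\le\ln2+p_{\rm false}\ln M=O(1)$. All codewords use only letters in the support of $P_*$, so $I(X;Y)=nC-D(P_Y\|Q_*^n)$. Hence $I(X;U)\ge nC-O(\sqrt n)$.
\end{proof}

\subsection{The Channel from \cite{shiu26}}

\begin{proof}[Proof of Corollary~\ref{cor:example}]
We work in nats with $W=\mathrm{BSC}(1/4)$, for which $C=\ln2-h(1/4)$ and $V=\frac3{16}\ln^23$. Given $X_r$, the block $Z$ is independent of the other variables. Given $(Y_r,X_r)$, the variable $\hat Y_r$ is independent of $(A,B)$. As in \cite{shiu26}, the chain rule then turns the objective into $H(B|X_r)+J$, where $J=I(A;\hat Y_r|B,X_r)$, and the constraint into
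\[
I(Y_r;\hat Y_r|B,X_r)\le I(X_r;B,Z).
\]
Put $b=I(X_r;B)$.\ Then $H(B|X_r)\le n\ln2-b$ and $I(X_r;B,Z)\le nC+b$. For each value of $(B,X_r)$, the triple $A\to Y_r\to\hat Y_r$ is a block chain. Averaging the bound from the proof of Theorem~\ref{thm:matched} gives
\[
J-\frac{nC+b-J}\Lambda\le nC-\Delta_n,\qquad\text{so}\qquad J-b\le nC-\frac{\Delta_n}{1+1/\Lambda}.
\]
Conversely, taking $A,B,X_r$ independent with $B$ and $X_r$ uniform shows that $I_n^*\ge n\ln2+F_n(C)$. Thus
\[
I_n^*=n(\ln2+C)-\sqrt{Vn\ln n}+O(e_n),
\]
which is the stated formula after conversion to bits.

Products of feasible distributions are feasible, so $I_{kn}^*\ge kI_n^*$. Taking $k$ large shows that $I_n^*<n(\ln2+C)$ for every $n$. The decode-forward term of $C_{\rm prop}(\mathcal R^{\otimes n})$ is at most $\max I(A,B;Y_r|X_r)\le nC$. So all three terms are strictly below $n(\ln2+C)$, whereas the rate $\ln2+C$ is achievable on $\mathcal R$.
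\end{proof}

\section{Concluding Remarks}\label{sec:remarks}

Theorem~\ref{thm:single} locates the difficulty with the argument of \cite{pon26}. Typicality describes probabilities up to factors $e^{o(n)}$. For regular channels, whether a block relay map must obey the single-letter bound is decided at the finer scale $\sqrt n$ in the exponent. Theorems~\ref{thm:matched} and~\ref{thm:line} show that, for matched hops of positive dispersion, the best use of a block is to decode it, up to $o(n^{-1/2})$ in rate.

These results do not determine the capacity of the general relay channel, and they do not cover a noisy direct link. We also leave open the constant in Theorem~\ref{thm:other}(b) and the order of $G_n(C)$ when $V=0$.

\end{document}
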